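# Uncomputability of the Capacity Region of the MAC with Non-Causal Channel-State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user discrete memoryless multiple access channel whose encoders know correlated states non-causally. We prove that there are channels on which a zero-error code exceeds the random binning region of Philosof, Zamir and Erez by any prescribed number of bits. The code also exceeds the later coset-code and quasi-group-code regions, and the multi-letter versions of these regions up to any computable order. This follows from our main result: no algorithm approximates the capacity region of every such channel to within a fixed additive constant. Both statements hold when the encoders share a single state and when only one encoder is informed. The alphabets are finite but grow with the gap.

## I. The Problem Setup

The model is that of [1], a memoryless multiple access channel (MAC) with finite alphabets and i.i.d. state pairs:
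$$P(y|x_1,x_2,s_1,s_2),\qquad P(s_1,s_2).$$
Encoder $j$ maps its message $M_j$ and its whole state sequence $\mathbf S_j$ to $\mathbf X_j$. The messages are uniform, and are independent of each other and of the states. The decoder observes only $\mathbf Y$. Let $\mathcal C$ be the capacity region under the average error criterion, and let $C_2$ be the largest $R_2$ in $\mathcal C$. Logarithms are binary and $[n]=\{1,\dots,n\}$.

Using Gel'fand–Pinsker binning [2], the main theorem of [1] shows that the non-negative pairs with
$$\begin{aligned}R_1&\le I(U;Y|V)-I(U;S_1|V),\\ R_2&\le I(V;Y|U)-I(V;S_2|U),\\ R_1+R_2&\le I(U,V;Y)-I(U,V;S_1,S_2)\end{aligned}\tag{1}$$
are achievable for every $P(u,x_1|s_1)P(v,x_2|s_2)$.

To cover the later improvements of (1), we compare with a larger region $\mathcal R^+$, which is not claimed to be achievable. Condition all terms of (1) on a variable $Q$ independent of the states, and add to each right-hand side
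$$\Gamma=\min\{H(\tilde U|U,S_1,Q),\,H(\tilde V|V,S_2,Q)\}-H(\tilde U+\tilde V|U,V,Y,Q).\tag{2}$$
Here $\tilde U,\tilde V$ take values in any finite Abelian group, and the test channel is $P(u,\tilde u,x_1|s_1,q)P(v,\tilde v,x_2|s_2,q)$. The region $\mathcal R^+$ is the closed convex hull of all the resulting pairs, with no cardinality limits. Let $\mathcal R^+_m$ be this region for the $m$-fold channel, divided by $m$.

Our channels all have the special form
$$P(y|x_1,x_2,s),\qquad P(s),\qquad S_1=S,\tag{3}$$
with rational probabilities. We write $P$ for this data. The observation $S_2$ is obtained from $S$ through an arbitrary kernel $P(s_2|s)$. The two extremes are a constant $S_2$ and $S_2=S$.

## II. Main Result

The following theorem rests on the undecidability of subgroup tests, proved by Bowen, Chapman, Lubotzky and Vidick [3], [4]. These tests are used for quantum capacity in [5]. That work also lets the channel uses be the points of a finite action, with each input listing the labels at the ends of paths. Other recent uncomputability results concern Gaussian networks and discrete relay and interference channels; see [6] and its references.

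**Theorem 1.** *There is an algorithm that maps a Turing machine $\mathcal M$ and a positive integer $G$ to a channel of the form (3) and an integer $R^*$ with the following properties.*

*(a) If $\mathcal M$ halts, then $(0,R^*)$ is achieved with zero error by a code that does not use $S_2$.*

*(b) If $\mathcal M$ does not halt, then $C_2\le R^*-G$ for every $P(s_2|s)$.*

Hence no algorithm approximates $C_2$ on all channels to within a fixed additive constant. The theorem also yields rates outside the known inner bounds, including those that have no cardinality limits.

**Theorem 2.** *Let $G$ be a positive integer, and let $m(P)$ be any computable function from channels of the form (3) to positive integers. There are such a channel $P$ and an integer $R^*$ for which $(0,R^*)$ is achieved with zero error without using $S_2$, while*
$$R_2\le R^*-G\quad\text{for all }(R_1,R_2)\in\mathcal R^+_m,\ \text{all } m\le m(P),\ \text{and all }P(s_2|s).$$

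### Proof of Theorem 1

*Subgroup tests.* A test consists of a finitely generated free group with identity $e$, a finite set $K$ of its elements, and a family $\mathcal A$ of subsets of $K$. Given a right action of the group on $[n]$, a point $i$ *passes* if $\{w\in K: iw=i\}\in\mathcal A$. We use the following result.

**Fact** ([3, Section 7] together with [4]). *From $\mathcal M$ one can compute a test and a rational $\lambda\in(0,1]$ with the following properties. If $\mathcal M$ halts, there is a finite action in which every point passes. Otherwise, in every finite action at least a fraction $\lambda$ of the points fail.*

In [3] a test is a distribution on finitely many such conditions. The form above is obtained by requiring all conditions of positive probability at once.

*Channel construction.* Let $B$ be a ball about $e$ in the free group that contains $K$ and the generators. Put $\kappa=2|K|+2$ and $b=\kappa|B|$. The integers $q$ and $\ell$ are fixed in (5) below.

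A *header* $\theta=(x,c)$ consists of entries $x(u,a)\in[q]$ and colors $c(u)\in[\kappa]$, for $u\in B$ and $a\in[\kappa]$, such that
$$E:=\{w\in K:c(w)=c(e)\}\in\mathcal A,\qquad x(w,1)=x(e,1)\ \text{ for all } w\in E.\tag{4}$$
If no header exists, then no point of any action passes, so $\mathcal M$ does not halt. In that case the algorithm returns a channel with constant output and $R^*=G$.

Let $\mathbb F$ be the field with $2^\ell$ elements, and fix an injection of $[q]\cup[q]^2$ into $\mathbb F$. The channel consists of *links* $t=1,\dots,\tau$. Link $t$ reads two field elements $\alpha_t(\theta)$ and $\beta_t(\theta)$ from the header, as follows.

| Type | Links | $\alpha_t(\theta)$ | $\beta_t(\theta)$ |
|---|---|---|---|
| 0 | $\Lambda$ for each $(u,a)\in B\times[\kappa]$ | $x(u,a)$ | $x(e,a)$ |
| 1 | one for each $(u,a)\in B\times[\kappa]$ | $x(e,a)$ | $x(u,a)$ |
| 2 | one for each $(u,w,a)$ with $u,w,uw\in B$ and $2\le a\le\kappa$ | $(x(e,1),x(w,a))$ | $(x(u,1),x(uw,a))$ |
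| 3 | one for each $w\in K$ | $x(e,c(e))$ | $x(w,c(w))$ |

Here $\Lambda$ is one more than the total number of links of types 1–3. Links of type 0 have dimension $d_t=2$. The other links have the distinct dimensions $4(\Lambda+1),4(\Lambda+2),\dots$. Put $d=\max_t d_t$ and $k=2d+4$.

In one channel use:

- The state is a list of independent uniform polynomials $S^{(t)}$ over $\mathbb F$, of degree less than $d_t$.
- User 1 inputs a list of polynomials $W^{(t)}$, of degree less than $d_t$.
- User 2 inputs a header $\theta$ and symbols $D_1,\dots,D_\tau\in\mathbb F$.
- The channel draws independent uniform $A_t\in\mathbb F$ and outputs
$$Y=\big(\theta,\ (A_t,\ Z_t,\ D_t+A_tT_t)_{t\le\tau}\big),\qquad T_t=S^{(t)}(\alpha_t(\theta)),\quad Z_t=W^{(t)}(\beta_t(\theta)).$$

Thus $T_t$ is interference and $Z_t$ is help from user 1. As in dirty paper coding with unknown fading [7], the factor $A_t$ stops user 2 from cancelling the interference even if it knows the state.

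Let $C_0\ge1$ be the constant of Lemma 3 below, which depends only on the test. Choose, in this order, $\gamma$, a power of two $q$, and integers $h$ and $\ell$ with
$$\gamma=\frac{\lambda}{10C_0},\qquad \gamma\log q\ge G+b+k,\qquad h=b(1+\log q),\qquad \ell\ge\frac{4kh(3h+\tau)}{\gamma}.\tag{5}$$
There are at most $2^h$ headers. Finally, set
$$R^*=\kappa\log q+\tau\ell .$$

*Achievability.* Suppose that all points of an action on $[n]$ pass. We use block length $n$.

- *Code construction:* Join $i$ to $iw$ whenever $w\in K$ and $iw\ne i$. This graph has degree at most $2|K|$, so it has a proper coloring $\chi:[n]\to[\kappa]$. Put $g_t=u^{-1}$ for links of type 0, $g_t=u$ for types 1 and 2, and $g_t=w$ for type 3.

- *Encoder of user 1:* At time $i$, send $W_i^{(t)}=S^{(t)}_{ig_t}$.

- *Encoder of user 2:* The message consists of an array $\xi\in[q]^{[n]\times[\kappa]}$ and all the symbols $D_{i,t}$, which is $nR^*$ bits. The header at time $i$ has $x_i(u,a)=\xi(iu,a)$ and $c_i(u)=\chi(iu)$. It satisfies (4), because $E=\{w\in K:iw=i\}$.

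- *Decoder:* Read $\xi$ from the headers. The table gives $\beta_t(\theta_i)=\alpha_t(\theta_{ig_t})$, so $Z_{i,t}=T_{ig_t,t}$. Since $i\mapsto ig_t$ is a permutation, the decoder knows all the interference and recovers every $D_{i,t}$.

This proves (a).

*Converse.* We show that a code of rate close to $R^*$ yields an action in which almost all points pass. For a set $\mathcal P$ of header sequences of length $n$, define
$$r_\alpha(\mathcal P)=\sum_{i=1}^n\sum_{t=1}^\tau\min\big\{d_t,\ |\{\alpha_t(\theta_i):\boldsymbol\theta\in\mathcal P\}|\big\},$$
and define $r_\beta$ in the same way. By polynomial interpolation, $r_\alpha(\mathcal P)$ is the rank of the linear map from $\mathbf s$ to the interference vectors of all $\boldsymbol\theta\in\mathcal P$. Likewise, $r_\beta(\mathcal P)$ is the rank of the map from $\mathbf w$ to their help vectors.

**Lemma 1.** *Let $\mathbf W$ be a function of $\mathbf S$, let $M$ be independent of $\mathbf S$, and let the input $(\boldsymbol\Theta,\mathbf D)$ have any conditional law given $(M,\mathbf S)$. Suppose that $I(M;\mathbf Y)\ge n(R^*-\gamma\log q)$. Then there is a set $\mathcal H$ of at least $q^{(\kappa-2\gamma)n}$ header sequences such that*
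$$r_\alpha(\mathcal Q)-r_\alpha(\mathcal P)\le r_\beta(\mathcal Q)-r_\beta(\mathcal P)+\gamma n\tag{6}$$
*whenever $\mathcal P\subseteq\mathcal Q\subseteq\mathcal H$ and $|\mathcal Q|\le k$. The set $\mathcal P$ may be empty.*

*Proof.* Both $\mathbf T$ and $\mathbf Z$ are functions of $(\mathbf S,\boldsymbol\Theta)$. From
$$I(M;\mathbf Y)\le H(\mathbf Y|\mathbf S,\mathbf A)\le H(\boldsymbol\Theta|\mathbf S)+n\tau\ell$$
we get
$$H(\boldsymbol\Theta|\mathbf S)\ge(\kappa-\gamma)n\log q.\tag{7}$$
Also,
$$I(M;\boldsymbol\Theta,\mathbf Z,\mathbf T)\le I(M;\boldsymbol\Theta,\mathbf S)=I(M;\boldsymbol\Theta|\mathbf S)\le nh.\tag{8}$$
With products taken entrywise, it follows that
$$n\tau\ell\le I(M;\mathbf Y)\le nh+n\tau\ell-H(\mathbf D+\mathbf A\mathbf T|M,\boldsymbol\Theta,\mathbf Z,\mathbf A).$$
So the last entropy is at most $nh$.

Let $\mathbf A'$ be an independent copy of $\mathbf A$. Given $\mathbf A$ and $\mathbf A'$, the vectors $\mathbf D+\mathbf A\mathbf T$ and $\mathbf D+\mathbf A'\mathbf T$ determine $\mathbf T$ wherever $\mathbf A$ and $\mathbf A'$ differ. Hence $H(\mathbf T|M,\boldsymbol\Theta,\mathbf Z)\le 2nh+n\tau\ell2^{-\ell}$, and (8) gives
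$$H(\mathbf T|\boldsymbol\Theta,\mathbf Z)\le n(3h+\tau).\tag{9}$$

Put $L=\gamma n\ell/(4k)$, so that $L\ge nh(3h+\tau)$ by (5). For each $\boldsymbol\theta$, form a bipartite graph on two copies of $\mathbb F^{n\tau}$. Join $\mathbf z$ to $\mathbf v$ if $(\boldsymbol\theta,\mathbf z)$ has positive probability and
$$\Pr(\mathbf T=\mathbf v\mid\boldsymbol\Theta=\boldsymbol\theta,\mathbf Z=\mathbf z)\ge2^{-L}.$$
Every $\mathbf z$ has degree at most $2^L$. Call $\mathbf v$ *heavy* if its degree exceeds $2^{2L}$. By counting edges, at most a fraction $2^{-L}$ of the vectors $\mathbf v$ are heavy.

Say that $\boldsymbol\theta$ is *good for* $\mathbf s$ if, in its graph, $\mathbf T(\mathbf s,\boldsymbol\theta)$ is joined to $\mathbf Z(\mathbf s,\boldsymbol\theta)$ and is not heavy. Consider the following events.

- $E_1$: $\mathbf Z$ and $\mathbf T$ are not joined in the graph of $\boldsymbol\Theta$.
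- $E_2$: for some $\boldsymbol\theta$, the vector $\mathbf T(\mathbf S,\boldsymbol\theta)$ is heavy in the graph of $\boldsymbol\theta$.
- $E_3$: some pair $\mathcal P\subseteq\mathcal Q$ with $|\mathcal Q|\le k$ violates (6), and all members of $\mathcal Q$ are good for $\mathbf S$.

Markov's inequality and (9) give $\Pr(E_1)\le1/h$. For fixed $\boldsymbol\theta$ the vector $\mathbf T(\mathbf S,\boldsymbol\theta)$ is uniform, so $\Pr(E_2)\le2^{nh-L}\le1/h$.

To bound $E_3$, fix a violating pair. A state sequence for which all of $\mathcal Q$ is good can be specified by the following successive choices.

1. The interference vectors of $\mathcal P$, in at most $2^{\ell r_\alpha(\mathcal P)}$ ways.
2. The help vectors of $\mathcal P$, in at most $2^{2kL}$ ways, since no interference vector is heavy.
3. The help vectors of $\mathcal Q$, in at most $2^{\ell(r_\beta(\mathcal Q)-r_\beta(\mathcal P))}$ ways.
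4. The interference vectors of $\mathcal Q$, in at most $2^{kL}$ ways.
5. The sequence itself, in at most $|\mathcal S|^n2^{-\ell r_\alpha(\mathcal Q)}$ ways.

Since (6) is violated, these sequences have total probability at most $2^{3kL-\gamma n\ell}=2^{-kL}$. There are at most $2^{k(nh+1)}$ violating pairs, so $\Pr(E_3)\le2^{k(nh+1-L)}\le1/h$.

The event $E_3$ depends only on $\mathbf S$. Among the $\mathbf s$ outside $E_3$, take one with the most good header sequences, and let $\mathcal H$ be the set of these sequences. It satisfies (6). Conditioning on the indicator of $E_1\cup E_2\cup E_3$ gives
$$H(\boldsymbol\Theta|\mathbf S)\le1+\frac3h\,nh+\log|\mathcal H|\le\gamma n\log q+\log|\mathcal H|.$$
Together with (7), this gives the size bound. ∎

The next lemma is a consequence of the linearity test of [8], with the Fourier analysis of [9], and the dictatorship test of [10]. We include its proof.

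**Lemma 2.** *Let $\phi$ map subsets of $[n]$ to subsets of $[n]$. Suppose that for all $\mathcal I,\mathcal I',\mathcal I''$ the sizes of $\phi(\mathcal I)\cup\phi(\mathcal I')\cup\phi(\mathcal I'')$ and $\mathcal I\cup\mathcal I'\cup\mathcal I''$ differ by at most $\delta$. Then there is a permutation $\pi$ with $|\phi(\mathcal I)\,\triangle\,\pi^{-1}(\mathcal I)|=O(\delta)$ for every $\mathcal I$. The implied constant is absolute.*

*Proof.* By inclusion–exclusion, corresponding cells of the two Venn diagrams have sizes within $O(\delta)$ of each other. Therefore, up to $O(\delta)$ points,
$$\phi(\mathcal I\triangle\mathcal I')=\phi(\mathcal I)\triangle\phi(\mathcal I'),\qquad \phi(\mathcal I\cap\mathcal I')=\phi(\mathcal I)\cap\phi(\mathcal I'),\qquad\phi([n])=[n].\tag{10}$$

Let $\epsilon_i$ be the probability that the first identity fails at $i$ for independent uniform $\mathcal I,\mathcal I'$. Then $\sum_i\epsilon_i=O(\delta)$. Let $f_i(\mathcal I)$ be $-1$ if $i\in\phi(\mathcal I)$ and $1$ otherwise. Its Fourier coefficients satisfy
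$$1-2\epsilon_i=\sum_N\hat f_i(N)^3\le\max_N\hat f_i(N).$$
Let $N_i\subseteq[n]$ attain the maximum, and put $\psi(\mathcal I)=\{i:|\mathcal I\cap N_i|\text{ is odd}\}$. Then $\mathbb E|\phi(\mathcal I)\triangle\psi(\mathcal I)|\le\sum_i\epsilon_i$.

The map $\psi$ preserves symmetric differences exactly. Write a fixed $\mathcal I$ as $\mathcal I'\triangle(\mathcal I\triangle\mathcal I')$, apply (10), and average over $\mathcal I'$. This gives $|\phi(\mathcal I)\triangle\psi(\mathcal I)|=O(\delta)$ for every $\mathcal I$. Hence (10) also holds for $\psi$, up to $O(\delta)$ points.

The second identity fails for $\psi$ at $i$ exactly when
$$\sum_{j,j'\in N_i,\ j\ne j'}1_{\mathcal I}(j)\,1_{\mathcal I'}(j')$$
is odd. If $|N_i|\ge2$, this is a non-zero bilinear form modulo 2, so it is odd with probability at least $1/4$. If $N_i$ is empty, the third identity fails at $i$. Thus $N_i=\{\pi(i)\}$ for all but $O(\delta)$ points. Define $\pi$ arbitrarily at the others.

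The claimed approximation now holds for the map $\pi$. Applying it to $\mathcal I=[n]\setminus\pi([n])$ shows that this set has size $O(\delta)$. So $O(\delta)$ changes turn $\pi$ into a permutation. ∎

**Lemma 3.** *There is an integer $C_0\ge1$, computable from the test alone, with the following property. Let $0<\gamma\le1/10$ and $\gamma\log q\ge b+k$. If a set $\mathcal H$ as in Lemma 1 exists, then there is an action on $[n]$ in which at most $C_0\gamma n$ points fail.*

*Proof.* We write $\approx$ for numbers that differ by $O(\gamma n)$, and for sets or maps that differ at $O(\gamma n)$ points. "Almost all" means all but $O(\gamma n)$. Every implied constant comes from an explicit count involving only the test. None depends on $\gamma$, $q$, $\ell$ or $n$.

*Step 1: Base words.* There are at most $2^{bn}\le q^{\gamma n}$ color sequences. Keep only the members of $\mathcal H$ with the most frequent one. From now on the colors $c_i(u)$ are fixed, and we denote a member by its entries $\mathbf x$. Its *base word* is $(x_i(e,a))_{i,a}\in[q]^{[n]\times[\kappa]}$.

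Suppose that two members have the same base word and differ in $N$ entries. On this pair, the links of type 0 contribute $\Lambda N$ to $r_\alpha-r_\beta$. Each of the other $\Lambda-1$ links contributes at least $-N$. So (6) with $\mathcal P=\emptyset$ gives $N\le\gamma n$.

Hence at most $2^{bn}q^{\gamma n}\le q^{2\gamma n}$ members share a base word. Keeping one member for each base word leaves
$$|\mathcal H|\ge q^{(\kappa-5\gamma)n}.\tag{11}$$

*Step 2: The two ranks nearly agree.* Call two members *far* if their base words agree in at most $7\gamma n$ entries. At most $2^{\kappa n}q^{(\kappa-7\gamma)n}\le q^{(\kappa-6\gamma)n}$ members are not far from a given one. Since $k<q^{\gamma n}$, (11) shows that for any $k$ members there is another that is far from all of them.

Let $\mathcal Q_0$ consist of $d$ pairwise far members. Let $\nu$ be the number of entries on which they all agree, and put $r_{\max}=n\sum_td_t$. On links of types 1–3, the value $\alpha_t$ includes a base entry, so it takes $d$ distinct values at almost all times. The links of type 0 fall short of their maximum by exactly $\Lambda\nu$. Thus
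$$r_\alpha(\mathcal Q_0)\ge r_{\max}-\Lambda\nu-O(\gamma n).$$
The links of type 1 have $d_t-1\ge2\Lambda$, so $r_\beta(\mathcal Q_0)\le r_{\max}-2\Lambda\nu$. By (6), we get $\nu\approx0$ and $r_\alpha(\mathcal Q_0)\approx r_{\max}$.

Now apply (6) to $\emptyset\subseteq\mathcal P$ and to $\mathcal P\subseteq\mathcal P\cup\mathcal Q_0$. Since $r_\beta\le r_{\max}$, these two inequalities give
$$r_\alpha(\mathcal P)\approx r_\beta(\mathcal P)\qquad\text{for all }\mathcal P\subseteq\mathcal H,\ |\mathcal P|\le d+4.\tag{12}$$

Suppose that a far pair agrees in $N$ entries in total. The links of type 0 contribute at least $\Lambda N-O(\gamma n)$ to $r_\beta-r_\alpha$, and each other link contributes at least $-N$. So $N\approx0$ by (12). In other words, far members differ in all entries at almost all times.

*Step 3: Separating the links.* We claim that for every link $t$ of type 1, 2 or 3, and every $\mathcal P\subseteq\mathcal H$ with $1\le|\mathcal P|\le4$,
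$$\#\{i:\alpha_t(\theta_i)\text{ is not constant on }\mathcal P\}\approx\#\{i:\beta_t(\theta_i)\text{ is not constant on }\mathcal P\}.\tag{13}$$

For $j\le d$, form $\mathcal P_j$ by adding $j$ members to $\mathcal P$, each far from all earlier members. Let $m_{i,t'}\in\{1,2,3,4\}$ be the number of values of $\alpha_{t'}$ on $\mathcal P$ at time $i$. By Step 2, the number of values on $\mathcal P_j$ is $m_{i,t'}+j$ at almost all times. Hence, for $1\le j<d$,
$$2r_\alpha(\mathcal P_j)-r_\alpha(\mathcal P_{j-1})-r_\alpha(\mathcal P_{j+1})\approx\#\{(i,t'):m_{i,t'}+j=d_{t'}\}.$$
Take $j=d_t-1$. By the spacing of the dimensions, the pairs counted on the right are exactly those with $t'=t$ and $m_{i,t}=1$. The same computation applies to $\beta$, so (12) gives (13).

*Step 4: Extracting permutations.* For $\mathcal J\subseteq[n]\times[\kappa]$, partition $\mathcal H$ according to the base word outside $\mathcal J$. Call a class small if it has at most $q^{|\mathcal J|-7\gamma n}$ members. Over all $\mathcal J$, the small classes contain at most $2^{\kappa n}q^{(\kappa-7\gamma)n}<|\mathcal H|$ members. Fix a member $\mathbf x$ that lies in no small class.

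In the $\mathcal J$-class of $\mathbf x$, at most $2^{\kappa n}q^{|\mathcal J|-8\gamma n}\le q^{|\mathcal J|-7\gamma n}$ members agree with $\mathbf x$ on more than $8\gamma n$ base entries in $\mathcal J$. So we can choose $\mathbf x^{\mathcal J}\in\mathcal H$ whose base word equals that of $\mathbf x$ outside $\mathcal J$ and differs from it on almost all of $\mathcal J$. Put
$$\mathcal J_a=\{i:(i,a)\in\mathcal J\},\qquad\phi_{u,a}(\mathcal J)=\{i:x^{\mathcal J}_i(u,a)\ne x_i(u,a)\}.$$
Then $\phi_{e,a}(\mathcal J)\approx\mathcal J_a$.

Apply (13) to a link of type 1 and the set $\{\mathbf x,\mathbf x^{\mathcal J},\mathbf x^{\mathcal J'},\mathbf x^{\mathcal J''}\}$. This gives
$$|\phi_{u,a}(\mathcal J)\cup\phi_{u,a}(\mathcal J')\cup\phi_{u,a}(\mathcal J'')|\approx|\mathcal J_a\cup\mathcal J'_a\cup\mathcal J''_a|.$$
The three sets may coincide, so this implies $\phi_{u,a}(\mathcal J)\approx\phi_{u,a}(\mathcal J_a\times\{a\})$. Lemma 2, applied to $\mathcal I\mapsto\phi_{u,a}(\mathcal I\times\{a\})$, now gives permutations $\pi_{u,a}$ with
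$$\phi_{u,a}(\mathcal J)\approx\pi_{u,a}^{-1}(\mathcal J_a)\qquad\text{for every }\mathcal J.\tag{14}$$
We take $\pi_{e,a}$ to be the identity.

*Step 5: The permutations compose.* For a link of type 2 and the set $\{\mathbf x,\mathbf x^{\mathcal J}\}$, (13) and (14) give
$$|\mathcal J_1\cup\pi_{w,a}^{-1}(\mathcal J_a)|\approx|\pi_{u,1}^{-1}(\mathcal J_1)\cup\pi_{uw,a}^{-1}(\mathcal J_a)|.$$
Since $a\ne1$, we may take $\mathcal J_a=\mathcal I$ and $\mathcal J_1=\pi_{w,a}^{-1}(\mathcal I)$ for any $\mathcal I\subseteq[n]$. The left side is then $|\mathcal I|$, and both sets on the right have size $|\mathcal I|$. Hence
$$(\pi_{w,a}\circ\pi_{u,1})^{-1}(\mathcal I)\approx\pi_{uw,a}^{-1}(\mathcal I).$$
A uniform $\mathcal I$ separates two distinct points with probability $1/2$. Averaging therefore gives $\pi_{w,a}\circ\pi_{u,1}\approx\pi_{uw,a}$.

The case $w=e$ shows that $\pi_{u,a}\approx\pi_u:=\pi_{u,1}$ for every $a$. Thus
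$$\pi_w\circ\pi_u\approx\pi_{uw}\qquad\text{whenever }u,w,uw\in B.$$
Let each free generator $g$ act by $ig=\pi_g(i)$. The last relation gives $\pi_{g^{-1}}\approx\pi_g^{-1}$. By induction on word length, for each $u\in B$ we have $iu=\pi_u(i)$ for almost all $i$.

*Step 6: Almost all points pass.* Fix $w\in K$, and let $\mathcal F_w=\{i:c_i(w)=c_i(e)\}$. By (4),
$$\mathcal F_w\cap\phi_{w,1}(\mathcal J)=\mathcal F_w\cap\phi_{e,1}(\mathcal J)\qquad\text{for every }\mathcal J.$$
Use (14) and average over a uniform $\mathcal J$. This gives $\pi_w(i)=i$ for almost all $i\in\mathcal F_w$.

Next take $\mathcal J=\{(i,a):a\ne c_i(e)\}$. On the link of type 3 indexed by $w$, the sequences $\mathbf x$ and $\mathbf x^{\mathcal J}$ have the same $\alpha_t$ at all times. By (13), almost all $i$ lie outside $\phi_{w,c_i(w)}(\mathcal J)$. By (14), this means that $c_{\pi_w(i)}(e)=c_i(w)$ for almost all $i$. Hence $\pi_w(i)\ne i$ for almost all $i\notin\mathcal F_w$.

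Consequently, for almost all $i$,
$$\{w\in K:iw=i\}=\{w\in K:c_i(w)=c_i(e)\},$$
and this set belongs to $\mathcal A$ by (4). ∎

We can now prove (b). Suppose that $\mathcal M$ does not halt, and consider any code and any $P(s_2|s)$. Given $M_1=m_1$, the input $\mathbf W$ is a function of $\mathbf S$, and $M_2$ is independent of $\mathbf S$. If the information bound assumed in Lemma 1 held, Lemma 3 would give an action with failure fraction at most $C_0\gamma<\lambda$. This contradicts the Fact. Averaging over $m_1$, we obtain
$$I(M_2;\mathbf Y|M_1)\le n(R^*-\gamma\log q)\le n(R^*-G).\tag{15}$$
Fano's inequality completes the proof of Theorem 1. ∎

### Proof of Theorem 2

For a channel of the form (3), define
$$\bar R(P)=\sup\ \min\{F,\ F+I(U;Y)-I(U;S)\},\qquad F=I(V;Y|U)-I(V;S,X_1|U),$$
where the supremum is over all $P(u,v,x_1,x_2|s)$. We establish three properties of $\bar R$.

*It bounds $R_2$ on $\mathcal R^+$.* Take a distribution in the definition of $\mathcal R^+$, and set $U'=(U,Q)$ and $V'=(V,\tilde U+\tilde V)$. The Markov chain $(V,\tilde V)\leftrightarrow(S_2,Q)\leftrightarrow(U,\tilde U,S,X_1)$ gives
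$$I(V;S,X_1|U')\le I(V;S_2|U'),\qquad H(\tilde V|V,S_2,Q)\le H(\tilde U+\tilde V|V,U',S,X_1).$$
So the bound on $R_2$ is at most $F$ evaluated at $(U',V')$. The bound on $R_1+R_2$ equals the bound on $R_2$ plus $I(U;Y|Q)-I(U;S|Q)$, and this added term is at most $I(U';Y)-I(U';S)$. Since $R_1\ge0$, we get $R_2\le\bar R$.

*It is computable.* Let $N=|\mathcal S||\mathcal X_1||\mathcal X_2|$. For each $u$, Carathéodory's theorem reduces $V$ to $N+1$ values while preserving $P(s,x_1,x_2|u)$ and $H(S,X_1|V,U=u)-H(Y|V,U=u)$. It then reduces $U$ to $N+2$ values while preserving $P(s,x_1,x_2)$, $F$ and $H(S|U)-H(Y|U)$. So a finite grid search gives $\bar R$ to any prescribed accuracy.

*The pair $(0,\bar R)$ is achievable when $S_2=S$.* We use superposition and binning, with a small $\delta>0$.

- *Codebooks:* Draw codewords $\mathbf u(l)$ at rate $I(U;S)+\delta$. For each $(l,\mathbf s)$, draw $\mathbf x_1(l,\mathbf s)$ from $P(x_1|u,s)$. For each $l$ and each message, draw a bin of rate $I(V;S,X_1|U)+\delta$ from $P(v|u)$.
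- *Encoders:* Both find the first $\mathbf u(l)$ that is jointly typical with $\mathbf s$. User 1 sends $\mathbf x_1(l,\mathbf s)$. User 2 finds a $\mathbf v$ in its bin that is jointly typical with $(\mathbf u,\mathbf s,\mathbf x_1)$. It sends a sequence drawn in advance from $P(x_2|u,v,s,x_1)$.
- *Decoder:* Output the unique message for which some pair $(\mathbf u,\mathbf v)$ is jointly typical with $\mathbf y$.

If an index $l'$ is not selected, deleting it and its bins leaves the output unchanged. Its error events can therefore be bounded as for codewords independent of the output. The covering and packing lemmas [11, Ch. 3] now give vanishing error for small enough $\delta$, provided that
$$R_2+I(V;S,X_1|U)<\min\{I(V;Y|U),\ I(U,V;Y)-I(U;S)\}.$$
This proves the third property.

Let $\rho(P)=\max_{m\le m(P)}\bar R(P^m)/m$, where $P^m$ is the $m$-fold channel. Then $\rho$ is computable, and it is at most $C_2$ when $S_2=S$. Apply Theorem 1 with gap $G+1$. Every machine that does not halt gives $\rho\le R^*-G-1$.

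If every halting machine gave $\rho>R^*-G$, computing $\rho$ to within $1/3$ would decide the halting problem. So some halting machine gives $\rho\le R^*-G$. By Theorem 1(a) and the first property of $\bar R$, its channel is as required. ∎

The last argument applies equally to any other inner bound whose largest $R_2$ is computable.

## III. Special Cases

Both theorems hold for every $P(s_2|s)$, so they cover the two special cases treated in [1].

**I. Single state.** Let $S_1=S_2=S$. For the additive Gaussian channel, binning attains the capacity region of the clean MAC, a result of Gel'fand and Pinsker recalled in [1]. Theorem 2 shows that for discrete channels the additive loss of (1) is unbounded.

In this case the sum capacity also cannot be approximated to within any additive constant. Modify the channel of Theorem 1 so that user 2 additionally inputs a guess of $X_1$, and erase the output whenever the guess is wrong. Call the new output $\tilde{\mathbf Y}$.

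If $\mathcal M$ halts, user 2 can compute $\mathbf X_1$ from $\mathbf S$, so the sum capacity is at least $R^*$. Suppose that $\mathcal M$ does not halt. Given $(M_2,\mathbf S,\mathbf A)$, the erasure pattern determines $\tilde{\mathbf Y}$, so $I(M_1;\tilde{\mathbf Y})\le n$. The pattern and $\mathbf Y$ also determine $\tilde{\mathbf Y}$, so (15) gives $I(M_2;\tilde{\mathbf Y}|M_1)\le n(R^*-G+1)$. The sum capacity is therefore at most $R^*-G+2$.

**II. Independent states.** Here (1) is the region of Jafar [12]. Philosof and Zamir [13] showed that linear codes exceed it on the binary doubly dirty MAC. Padakandla and Pradhan [14] derived general regions from coset codes, and Heidari, Shirani and Pradhan [15] did so from quasi-group codes.

The finite-field regions of [14], including their combination with binning, lie in $\mathcal R^+$. So does the region of [15, Theorem 2]. To see this, take $t=r$ in the term $\Gamma_{QGC}$ of that theorem and use $H(W_1\oplus W_2|Q)\ge H(W_i|Q)$, in the notation of [15]. This shows that $\Gamma_{QGC}$ is at most the $\Gamma$ of (2).

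Theorem 2 exceeds all these regions by an arbitrary number of bits, already when $S_2$ is constant. That is the MAC with one informed encoder, studied by Kotagiri and Laneman [16]. By Theorem 1, its capacity cannot be approximated by any algorithm even when the informed encoder has no message and only helps the other user.

In both cases the results concern families of channels with growing alphabets, and the gaps are additive. We make no claim about the computability of the capacity of one fixed channel, or about the sum capacity with independent states.

## References

[1] T. Philosof, R. Zamir and U. Erez, "Technical report: Achievable rates for the MAC with correlated channel-state information," arXiv:0812.4803.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[3] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

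[4] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[5] "The uncomputability of quantum capacity," arXiv:2612.19998.

[6] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[7] P. Grover and A. Sahai, "On the need for knowledge of the phase in exploiting known primary transmissions," *Proc. IEEE DySPAN*, 2007.

[8] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[9] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[10] M. Parnas, D. Ron and A. Samorodnitsky, "Testing basic Boolean formulae," *SIAM J. Discrete Math.*, vol. 16, 2002.

[11] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

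[12] S. A. Jafar, "Capacity with causal and noncausal side information: A unified view," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] T. Philosof and R. Zamir, "The rate loss of single-letter characterization: The 'dirty' multiple access channel," arXiv:0803.1120.

[14] A. Padakandla and S. S. Pradhan, "Achievable rate region based on coset codes for multiple access channel with states," arXiv:1301.5655.

[15] M. Heidari, F. Shirani and S. S. Pradhan, "A new achievable rate region for multiple-access channel with states," arXiv:1702.02330.

[16] S. P. Kotagiri and J. N. Laneman, "Multiaccess channels with state known to some encoders and independent messages," arXiv:cs/0607102.
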